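# Most General Separators for Arbitrary Next-Eventually Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A query separates a set of labelled data examples if it holds in all positive examples and in no negative one. We determine the complexity of reasoning about the most general (logically weakest) separators in the class of all LTL-queries built from conjunction, 'next' and 'eventually'. The existence of a unique most general separator is $\Sigma_2^p$-complete, verifying a most general separator is $\Pi_2^p$-complete, and counting them is $\#\cdot\Pi_2^p$-complete under subtractive reductions. The lower bounds hold with one atom, one negative example and two positive examples (three for counting). With at most two examples in total, unique existence is decidable in polynomial time. We also show that containment of these queries is coNP-complete. This answers questions of Jung, Ryzhikov, Wolter and Zakharyaschev.

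## 1 Introduction

Given positive and negative data examples $E=(E^+,E^-)$, a *separator* is a query that holds in every member of $E^+$ and in no member of $E^-$. Ordered by entailment, the separators form a version space [Mitchell, 1982]. Its weakest elements are the *most general separators*. Their number indicates how ambiguous the examples are. If there is just one, it is a consequence of every explanation of the examples.

For temporal data, Jung et al. [2024] investigated these notions within the class $\mathcal Q[\bigcirc\Diamond]$ of LTL-queries built from $\wedge$, $\bigcirc$ (next) and $\Diamond$ (eventually). Their main theorem covers path queries and queries without $\bigcirc$. For these classes, counting most general separators is $\#\mathrm P$-complete, and the existence of a unique one is complete for US, the class of Unique SAT. For the whole of $\mathcal Q[\bigcirc\Diamond]$, they left tight bounds and the tractability of containment open. The whole class can express patterns that overlap in time.

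**Example 1.** Let $\{A(2),B(2)\}$ and $\{A(3),B(4)\}$ be positive, and let $\{B(2),A(3)\}$ be negative. The query $\Diamond(\bigcirc A\wedge\Diamond B)$ is a separator. It asks for an $A$ at a time $\ge 2$ and a $B$ at the same time or later. A path query true in both positive examples can only ask for one atom at a time $\geq 1$ or $\geq 2$. So no conjunction of path queries is a separator.

We extend the classification of Jung et al. to the whole class. In the table, 'mgs' abbreviates 'most general separator' and 'c.' abbreviates 'complete'.

| problem | path queries and $\Diamond$-queries (Jung et al.) | $\mathcal Q[\bigcirc\Diamond]$ (Jung et al.) | $\mathcal Q[\bigcirc\Diamond]$ (this paper) |
|---|---|---|---|
| containment | in P | tractability open | coNP-c. |
| mgs verification | in P | in $\Pi_2^p$ | $\Pi_2^p$-c. |
| unique mgs verification | coNP-c. | in $\Pi_2^p$ | coNP-c. |
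| unique mgs existence | US-c. | in $\Sigma_3^p$ | $\Sigma_2^p$-c. |
| mgs counting | $\#\mathrm P$-c. | no bound stated | $\#\cdot\Pi_2^p$-c. (subtractive reductions) |

All our lower bounds use a single atom. Those for separators use one negative and two positive examples, and a third positive one for counting. For unique existence, three examples are necessary unless $\mathrm P=\mathrm{NP}$: with at most two, the problem is in P. For $\Diamond$-queries, by comparison, it is in P for every fixed number of examples [Jung et al., 2024].

The lower bounds come from one representation theorem. It turns a succinctly given family of exponentially many DNFs into three data instances. The weakest separators of these instances correspond exactly to the weakest DNFs of the family.

### 1.1 Related Work

The closest work is [Jung et al., 2024], which in turn builds on the study of extremal fitting conjunctive queries by ten Cate et al. [2023]. Ryzhikov et al. [2026] refine the results on path queries. They defer non-path queries to a forthcoming paper, previewed in their final section. We have seen neither that paper nor the preview, and claim no priority for statements announced there.

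Separator existence for $\mathcal Q[\bigcirc\Diamond]$ was studied by Fortin et al. [2023], from whom we take the normal form in Lemma 2. The different problem of finding small separating formulas is treated by Mascle et al. [2023].

Our construction uses three earlier ideas. Missing facts in negative examples force Boolean choices, as in the reductions of Jung et al. Truth values are encoded by variable distances and disjunction by alternative places for a match, as in work on XPath containment [Miklau and Suciu, 2004]. Gadgets are spaced out by a Sidon set in the style of Erdős and Turán [1941].

## 2 Data, Queries and Chains

A *data instance* $\mathcal D$ is a finite nonempty set of *facts* $A(t)$, where $A$ is an atom and the timestamp $t\in\mathbb N$ is written in unary. Its largest timestamp is $\max\mathcal D$. For a fact or set of facts $c$ and an integer $s$, we obtain $c+s$ by adding $s$ to all timestamps. All intervals consist of integers.

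*Queries* are the formulas built from atoms and $\top$ by $\wedge$, $\bigcirc$ and $\Diamond$. They form the class $\mathcal Q[\bigcirc\Diamond]$. The semantics is strict: $\bigcirc q$ holds at $t$ if $q$ holds at $t+1$, and $\Diamond q$ holds at $t$ if $q$ holds at some $t'>t$. We write $\mathcal D\models q$ if $q$ holds in $\mathcal D$ at $0$. This relation is preserved when facts are added. We write $q\models q'$ if $\mathcal D\models q$ always implies $\mathcal D\models q'$, and $q\equiv q'$ for mutual entailment.

A *chain* is a tuple $c=(c_0,\dots,c_p)$ of finite sets of facts, called *blocks*, in which all timestamps in $c_i$ are at least $i$. We identify it with the query
$$\beta_0\wedge\Diamond(\beta_1\wedge\Diamond(\beta_2\wedge\dots\wedge\Diamond\beta_p)),\qquad \beta_i=\bigwedge_{A(t)\in c_i}\bigcirc^{t-i}A .$$
A *match* of $c$ in $\mathcal D$ is a sequence of *shifts* $0=s_0\le s_1\le\dots\le s_p$ with $c_i+s_i\subseteq\mathcal D$ for all $i$. Evaluating $\beta_i$ at time $i+s_i$ shows that $\mathcal D\models c$ iff there is a match.

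**Lemma 2** (cf. Fortin et al., 2023). *Every query $q$ is equivalent to a conjunction of chains whose timestamps do not exceed the temporal depth of $q$.*

*Proof.* Push $\bigcirc$ down to the atoms, using that it distributes over $\wedge$ and commutes with $\Diamond$. Then apply, from the inside out,
$$\Diamond(\beta\wedge\Diamond q_1\wedge\dots\wedge\Diamond q_l)\equiv\bigwedge_{j=1}^l\Diamond(\beta\wedge\Diamond q_j)\qquad(l\geq 1).$$
For the right-to-left entailment, take the earliest of the $l$ witnesses for $\beta$. Neither step changes the number of temporal operators above an atom. ∎

## 3 Query Containment

The *containment problem* asks whether $q\models q'$ for given queries $q$ and $q'$.

**Theorem 3.** *Containment for $\mathcal Q[\bigcirc\Diamond]$ is coNP-complete. It is coNP-hard even for two chains over one atom.*

*Proof.* The lower bound is shown in Section 6. For the upper bound, suppose $\mathcal D\models q$ and $\mathcal D\not\models q'$. By monotonicity, we may assume that $\mathcal D$ has at most $|q|$ facts. Let $d$ bound the temporal depths of both queries.

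Among $0$ and the timestamps of $\mathcal D$, consider consecutive numbers $t<t'$ with $t'-t>d$. Move all facts from $t'$ onwards by the same amount, keeping the gap larger than $d$. We claim that this preserves the truth of every chain with timestamps $\le d$.

Take a match in which each empty block other than $c_0$ has the shift of its predecessor. A block with shift $\le t$ is matched at times $\le t$. All other shifts are at least $t'-d$. Moving the latter shifts together with the facts keeps them above $t$, so it gives a match again.

The operation is reversible. By Lemma 2, it therefore preserves the truth values of $q$ and $q'$. Hence there is a counterexample with timestamps at most $|q|(d+1)$, which can be guessed and checked in polynomial time. ∎

## 4 Example Sets and Most General Separators

An *example set* $E=(E^+,E^-)$ consists of two finite sets of data instances, with $E^+\neq\emptyset$. From now on, separators range over $\mathcal Q[\bigcirc\Diamond]$. A separator $q$ is *most general* if every separator entailed by $q$ is equivalent to $q$. Let $\mathsf{mgs}(E)$ be the set of most general separators modulo $\equiv$. We study four problems:

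- **verification:** is $q\in\mathsf{mgs}(E)$?
- **unique verification:** is $\mathsf{mgs}(E)=\{q\}$?
- **unique existence:** is $|\mathsf{mgs}(E)|=1$?
- **counting:** compute $|\mathsf{mgs}(E)|$.

Fix $\mathcal D\in E^+$. Call a query *small* if it is a conjunction of at most $|E^-|$ chains $(c_0,\dots,c_p)$ over the atoms of $\mathcal D$, with $p$ and all timestamps at most $\max\mathcal D$. Small queries have size polynomial in $E$.

**Lemma 4.** *Every separator entails a small most general separator. In particular, $\mathsf{mgs}(E)=\{q\}$ iff $q$ is a separator entailed by all small separators.*

*Proof.* Write the separator as a conjunction of chains. For each negative example keep one chain that fails in it, and delete trailing empty blocks. The result is a separator, and it is small because it holds in $\mathcal D$. Thus every separator entails a small one.

Among the finitely many small separators entailed by the given one, choose a weakest. Any strictly weaker separator would entail a strictly weaker small one. So the chosen separator is most general. ∎

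## 5 Separator Spaces from DNFs

Let $k,n\ge1$. A *DNF system* consists of a DNF $\varphi_\ell$ over variables $y_1,\dots,y_n$ for each *option* $\ell=(i,v)\in[1,k]\times\{0,1\}$. The *opposite* of $(i,v)$ is $(i,1-v)$. For $a\in\{0,1\}^k$, we write $(i,v)\in a$ if $a_i=v$, and put
$$\varphi_a=\bigvee_{\ell\in a}\varphi_\ell .$$

**Theorem 5.** *For every DNF system there are an example set $E=(\{\mathcal D_1^+,\mathcal D_2^+\},\{\mathcal D^-\})$, chains $q_a$ for $a\in\{0,1\}^k$, and data instances $\mathcal M_\alpha$ for $\alpha\in\{0,1\}^n$, all over one atom, such that:*

*(i) every $q_a$ separates $E$, and every separator of $E$ entails some $q_a$;*

*(ii) $\mathcal M_\alpha\models q_a$ iff $\alpha\models\varphi_a$;*

*(iii) $q_a\models q_{a'}$ iff $\varphi_a\models\varphi_{a'}$.*

*Each of $E$, $q_a$ and $\mathcal M_\alpha$ is computable in polynomial time from the system and, where applicable, $a$ or $\alpha$.*

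Call $\varphi_a$ *weakest* if every $\varphi_{a'}$ that it entails is equivalent to it. By (i) and (iii), $\mathsf{mgs}(E)$ consists exactly of the $q_a$ for which $\varphi_a$ is weakest.

The chains will have the form $q_a=(\emptyset,T,C_a,B_1,\dots,B_{n+1})$. The block $C_a$ records $a$, and the shifts of $B_1,\dots,B_n$ record an assignment. The block $T$ contains incomplete copies of $C_a$, which the other blocks can complete. The negative example forces all these facts into every separating chain. The second positive example prevents blocks from being merged. The first limits their number, and so prevents them from being split.

**Tracks.** We divide the timeline into *tracks* named $R,Z,H,S$, $Y_i,V_i$ for $i\in[1,n]$, and $X_\ell$ for each option $\ell$. Number them $0,1,2,\dots$, with $Y_n$ first and $S$ last. Put $m=n+2$. If track $P$ has number $u$, let
$$P[t]=A(m+u\Lambda+t),$$
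and call $t$ the *offset* of this fact. The number $\Lambda$ is fixed below. Until then, $P[t]$ can be read as a formal pair $(P,t)$. Auxiliary sets may contain negative timestamps.

**Gates.** List the satisfiable disjuncts of all the $\varphi_\ell$ as $\tau_1,\dots,\tau_r$, where $\tau_u$ comes from $\varphi_{\ell_u}$. With $e$ to be fixed shortly, put
$$w=k+3n+1,\qquad W=4w(r+1),\qquad I=[e-w,e+w],\qquad O=[e-W,e+W].$$
Put $e_i=e+3i$ for $i\in[0,n]$. The numbers $\xi_i=e-1-i$, for $i\in[1,k]$, are the *choice positions*.

A *gate* is an integer $j$ together with a set $G_j$ of facts, its *guard*. There are three kinds.

- For $u\in[1,r]$, the *term gate* of $\tau_u$ is $e-4wu$. Its guard consists of $H[e]$ and, for each literal of $\tau_u$ requiring $y_i=v$, the fact $V_i[e_{i-1}-2+v]$.
- For each option $\ell=(i,v)$, there is a *choice gate* with guard $\{X_\ell[\xi_i]\}$.
- For each $i\in[1,n]$ and $s\in[e-W,e_{i-1}-3]$, there is an *alarm gate* with guard $\{H[e],Y_i[s]\}$.

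Choice and alarm gates are *outer*. Let $g$ be their number. The $u$-th outer gate, for $u\in[1,g]$, is $e-5W\lambda_u$, where $\lambda_u=u+(2g+1)u^2$. Let $J$ be the set of all gates and $d=5W\lambda_g+W$. Then $J\subseteq[e-d,e-4w]$.

**Blocks.** Define
$$C=\{Z[0]\}\cup\bigcup_{j\in J}(G_j-j),\qquad C_a=C\cup\{X_\ell[0]\mid\ell\in a\},$$
$$B_i=\{Y_i[0],V_i[0]\}\quad(1\le i\le n),\qquad B_{n+1}=\{S[0]\}.$$
Neither $C$ nor $d$ depends on $e$. List the facts of $C$ on the tracks $H,Y_i,V_i$ as $f_1,\dots,f_h$, and fix $e=2d(h+2)$. The numbers $2du$, for $u\in[1,h]$, are the *probes*.

The block $T$ consists of the following facts:

- **(T1)** $R[0]$; $Z[j]$ for $j\in J\cup\{e\}$; and $Y_i[e_i]$, $V_i[e_i]$ for $i\in[1,n]$.
- **(T2)** $X_\ell[t]$ for all $\ell$ and $t\in[0,e]$, with two kinds of exception. We omit all $X_{(i,v)}[\xi_i]$. We also omit $X_\ell[t]$ if $t$ is the term gate of $\tau_u$ and $\ell$ is opposite to $\ell_u$.
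- **(T3)** All facts in $G_j-j+j'$, for $j\in J$ and $j'\in(J\cup\{e\})\setminus\{j\}$. We call them *echoes* of $j$.

Call $t\in[0,e]$ *free* if it is neither a choice position nor a term gate. For free $t$, all $X_\ell[t]$ are in $T$. The outer gates and $e$ are free. By construction,
$$C+j\subseteq T\cup G_j\quad(j\in J),\qquad C_a+e\subseteq T,\qquad B_i+e_i\subseteq T\quad(i\le n).\tag{1}$$

**Holes.** List all facts of $T$ as $\gamma_1,\dots,\gamma_L$, repeating only $\gamma_1=\gamma_L=R[0]$. Put $b=2eL$ and $\Lambda=3b$. Facts with offsets in $[-b,b]$ then determine their track and offset, and earlier tracks precede later ones. Whenever we compare facts by track and offset, the offsets lie in this range.

The following facts are *holes*:

- **(H1)** $\gamma_u-2eu$ for $u\in[1,L]$, and $R[t]$ for all $t\in[-b,-1]$ not divisible by $2e$;
- **(H2)** $f_u+2du$ for $u\in[1,h]$;
- **(H3)** $Z[t]$ for all $t\in[0,e-1]$ other than gates, probes and choice positions;
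- **(H4)** $H[e]$; all $X_{(i,v)}[\xi_i]$; and $Y_i[e_i-3]$, $V_i[e_i-2]$, $Y_i[e_i-1]$ for $i\in[1,n]$.

The offsets in (H4) lie in $I$. Every guard contains a hole. Hence each of the sets
$$T+t\ \ (-b\le t<0),\qquad C_a+t\ \ (0\le t<e),\qquad B_i+t\ \ (e_{i-1}\le t<e_i,\ i\le n)\tag{2}$$
contains a hole. This hole can be chosen different from $H[e]$, except for $C_a+t$ with $t$ a term or alarm gate.

**Queries and examples.** Let $q_a=(\emptyset,T,C_a,B_1,\dots,B_{n+1})$. It is a chain, since all its timestamps are at least $m$, the block $B_n$ has index $m$, and $S[0]$ is later than $m$. Define
$$\begin{aligned}
\mathcal D_1^+&=T\cup C\cup B_1\cup\dots\cup B_{n+1},\\
\mathcal D_2^+&=(T\cup\{S[e_n]\})+1,\\
\mathcal M_\alpha&=T\cup\{H[e],S[e_n-1]\}\cup\bigcup_{i=1}^n\,(B_i+e_{i-1}-2+\alpha_i).
\end{aligned}$$
Finally, $\mathcal D^-$ contains every fact $A(t)$, $t\ge0$, that is strictly earlier than $S[e_n]+b$, except the facts $f+b$ with $f$ a hole. All the numbers introduced are polynomially bounded, so the construction takes polynomial time.

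The next two lemmas are proved in the appendix. The first says that the gadgets do not interfere.

**Lemma 6.**

*(a) The facts of $C\setminus\{Z[0]\}$ have offsets in $[2w+1,d]$. Echoes have offsets in $[e-d,e+d]\setminus I$. Echoes on the tracks $X_\ell$ and $Y_i$ have offsets outside $O$.*

*(b) $T$ contains no hole.*

*(c) Facts of $T$ on distinct tracks among $R,Z,Y_1,\dots,Y_n$ have distinct offsets.*

**Lemma 7.** *Every chain that separates $E$ entails some $q_a$.*

*Proof of Theorem 5.* We describe a match of $q_a$ by the shifts of $T,C_a,B_1,\dots,B_{n+1}$.

(i) The zero shifts match $q_a$ in $\mathcal D_1^+$. By (1), the shifts $1,e+1,e_1+1,\dots,e_n+1,e_n+1$ match it in $\mathcal D_2^+$.

Suppose there is a match in $\mathcal D^-$. Applying (2) from left to right, the shift of $T$ is at least $b$, that of $C_a$ at least $b+e$, and that of $B_i$ at least $b+e_i$ for $i\le n$. Then $S[0]$ is shifted beyond the end of $\mathcal D^-$, which is impossible. So $q_a$ separates $E$.

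As there is one negative example, Lemma 2 shows that every separator entails a separating chain. Lemma 7 completes the proof of (i).

(ii) Suppose $\alpha\models\tau_u$ and $\ell_u\in a$. Shift $T$ by $0$, $C_a$ by the term gate of $\tau_u$, $B_i$ by $e_{i-1}-2+\alpha_i$ for $i\le n$, and $B_{n+1}$ by $e_n-1$. By (1) and (T2), this is a match in $\mathcal M_\alpha$.

Conversely, take a match in $\mathcal M_\alpha$, with shift $t$ for $C_a$ and $s_i$ for $B_i$. The last fact of $\mathcal M_\alpha$ is $S[e_n-1]$, so $s_{n+1}<e_n$. By Lemma 6(b) and inspection of the added facts, $H[e]$ is the only hole in $\mathcal M_\alpha$. Applying (2) from right to left gives $s_i<e_{i-1}$ for all $i$. Hence $t<e$, and $t$ is a term or alarm gate. Moreover, $G_t\subseteq C+t\subseteq\mathcal M_\alpha$.

By Lemma 6(a), the $Y_i$-facts of $\mathcal M_\alpha$ with offsets in $O$ have offsets $e_i$ and $e_{i-1}-2+\alpha_i$. The same holds for its $V_i$-facts with offsets in $I$. So $t$ is the term gate of some $\tau_u$ with $\alpha\models\tau_u$. For $\ell$ opposite to $\ell_u$, we have $X_\ell[t]\notin\mathcal M_\alpha$ by (T2) and Lemma 6(a). Therefore $\ell_u\in a$ and $\alpha\models\varphi_a$.

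(iii) The implication from left to right follows from (ii). Assume $\varphi_a\models\varphi_{a'}$, and take a match of $q_a$ in some $\mathcal D$. Measuring time relative to the shift of $T$, we may assume that the shifts are $0\le t\le s_1\le\dots\le s_{n+1}$.

If $s_i\ge e_{i-1}$ for some $i\in[1,n+1]$, then $0,e_0,\dots,e_{i-1},s_i,\dots,s_{n+1}$ is a match of $q_{a'}$ by (1). So assume $s_i<e_{i-1}$ for all $i$. In particular, $t<e$. It suffices to find $t'\in[0,s_1]$ with $C_{a'}+t'\subseteq\mathcal D$.

*Case 1: $t$ is free.* Take $t'=t$.

*Case 2: $t=\xi_i$.* Then $\mathcal D$ contains the guard of the choice gate of $(i,a_i)$. This gate is free and smaller than $t$. By (1), it serves as $t'$.

*Case 3: $t$ is the term gate of $\tau_u$, and $\ell_u\notin a$.* Then $C_a+t$ supplies the only fact $X_\ell[t]$ omitted in (T2). Take $t'=t$.

*Case 4: $t$ is the term gate of $\tau_u$, and $\ell_u\in a$.* We have $H[e]\in G_t\subseteq\mathcal D$ and $s_i\ge t\geq e-W$ for all $i$. If $s_i\le e_{i-1}-3$ for some $i\le n$, then $\mathcal D$ contains the guard of an alarm gate, which serves as $t'$ as in Case 2.

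Otherwise, $s_i=e_{i-1}-2+\alpha_i$ for all $i\le n$ and some $\alpha\in\{0,1\}^n$. Obtain $\alpha'$ from $\alpha$ by giving the variables of $\tau_u$ the values that $\tau_u$ requires. Each $V_i[e_{i-1}-2+\alpha'_i]$ lies in $B_i+s_i$ or in $G_t$, and hence in $\mathcal D$. Since $\alpha'\models\varphi_a$, we have $\alpha'\models\tau_{u'}$ for some $u'$ with $\ell_{u'}\in a'$.

Let $t'$ be the term gate of $\tau_{u'}$. Then $G_{t'}\subseteq\mathcal D$, so $C_{a'}+t'\subseteq\mathcal D$ by (1) and (T2). Finally, $t'\le e-2\le s_1$. ∎

## 6 Complexity

We begin with verification. Recall that validity of DNFs is coNP-complete, and that the truth of $\exists\mathbf x\forall\mathbf z\,\psi$ with $\psi$ in DNF is $\Sigma_2^p$-complete [Stockmeyer, 1976].

Given a DNF $\psi(\mathbf u,\mathbf x,\mathbf z)$, we define a DNF system $\Phi_\psi$ over its variables and fresh variables $p_1,p_2,p_3$. The system has a pair of options for each variable in $\mathbf u$, a pair for each variable in $\mathbf x$, and one more pair called the *flag*. The formulas, multiplied out into DNF, are:

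- $(p_1\vee p_2)\wedge(u_i\ne v)$ for the variable $u_i$ and value $v$;
- $p_2\wedge(x_i\neq v)$ for the variable $x_i$ and value $v$;
- $p_2$ for flag $1$, and $(p_2\wedge\psi)\vee p_3$ for flag $0$.

For values $\mu$ of $\mathbf u$ and $\nu$ of $\mathbf x$, this gives
$$\begin{aligned}
\varphi_{(\mu,\nu,1)}&\equiv\chi_\mu:=(p_1\wedge\mathbf u\ne\mu)\vee p_2,\\
\varphi_{(\mu,\nu,0)}&\equiv(p_1\wedge\mathbf u\neq\mu)\vee\big(p_2\wedge(\mathbf u\ne\mu\vee\mathbf x\ne\nu\vee\psi)\big)\vee p_3 .
\end{aligned}$$
Fix an assignment $\alpha^*$ with $p_1=p_2=0$ and $p_3=1$. It satisfies exactly the formulas with flag $0$.

**Lemma 8.** *The $\chi_\mu$ are pairwise inequivalent. We have $\chi_\mu\models\varphi_{(\mu,\nu,0)}$ iff $\forall\mathbf z\,\psi(\mu,\nu,\mathbf z)$. The formula $\chi_\mu$ is weakest iff $\forall\mathbf x\exists\mathbf z\,\neg\psi(\mu,\mathbf x,\mathbf z)$.*

*Proof.* An assignment with $p_1=1$, $p_2=p_3=0$ and $\mathbf u=\mu$ falsifies exactly the formulas with first index $\mu$. So formulas with different first indices are incomparable.

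In the second claim, the direction from right to left is immediate. For the converse, set $p_2=1$, $p_1=p_3=0$, $\mathbf u=\mu$ and $\mathbf x=\nu$. The assignment $\alpha^*$ shows that any such entailment is strict, which gives the last claim. ∎

**Theorem 9.** *For most general separators in $\mathcal Q[\bigcirc\Diamond]$, verification is $\Pi_2^p$-complete and unique verification is coNP-complete. The lower bounds hold for one atom, $|E^+|=2$ and $|E^-|=1$.*

*Proof.* By Lemma 4, a separator $q$ is most general iff every small separator $q'$ satisfies $q\not\models q'$ or $q'\models q$. As containment is in coNP, this is a $\Pi_2^p$ condition. A separator $q$ fails to be the unique most general one iff some small separator does not entail it. This is an NP condition: guess the small separator together with a counterexample to containment.

For the lower bounds, apply Theorem 5 to $\Phi_\psi$ with $\mathbf u$ empty. By Lemma 8, a chain $q_a$ with flag $1$ is most general iff $\forall\mathbf x\exists\mathbf z\,\neg\psi$. So verification is $\Pi_2^p$-hard.

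If $\mathbf x$ is empty too, the only chains are $q_0$ and $q_1$. Then $\mathsf{mgs}(E)=\{q_0\}$ iff $q_1\models q_0$ iff $\psi$ is valid. This proves coNP-hardness of unique verification, and also the lower bound in Theorem 3. ∎

We turn to unique existence and counting. The class $\#\cdot\Pi_2^p$ consists of the problems of counting polynomial-size witnesses whose correctness is a $\Pi_2^p$ property. Under Turing reductions it cannot be distinguished from $\#\mathrm P$ [Toda and Watanabe, 1992]. We therefore use the subtractive reductions of Durand et al. [2005].

A *strong subtractive reduction* computes in polynomial time two instances of the target problem. The witnesses of one must be among the witnesses of the other, and the difference of the two counts must be the required number. Subtractive reductions are compositions of these. Durand et al. show that $\#\cdot\Pi_2^p$ is closed under them. They also show that counting the $\mu$ with $\forall\mathbf x\exists\mathbf z\,\vartheta(\mu,\mathbf x,\mathbf z)$, for a CNF $\vartheta$, is $\#\cdot\Pi_2^p$-complete.

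As the witness for an element of $\mathsf{mgs}(E)$, we take the length-lexicographically first query in its equivalence class.

**Theorem 10.** *For $\mathcal Q[\bigcirc\Diamond]$, the existence of a unique most general separator is $\Sigma_2^p$-complete, and counting most general separators is $\#\cdot\Pi_2^p$-complete under subtractive reductions. The lower bounds hold for one atom and $|E^-|=1$, with $|E^+|=2$ for unique existence and $|E^+|\le3$ for counting.*

*Proof.* For unique existence, guess a small query and perform unique verification. By Lemma 4 and Theorem 9, this is a $\Sigma_2^p$ procedure.

For counting, witnesses have polynomial size by Lemma 4. A query is a witness iff it is a most general separator and no earlier query is equivalent to it. Both conditions are in $\Pi_2^p$, by Theorems 9 and 3.

For $\Sigma_2^p$-hardness, take $\exists x_1\dots x_k\forall\mathbf z\,\psi$ with $k\ge1$ and $\psi$ in DNF. Put $\varphi_{(i,v)}=(x_i\ne v)\vee\psi$, so that $\varphi_a\equiv(\mathbf x\neq a)\vee\psi$. The disjunction of all the $\varphi_a$ is valid. Hence $\varphi_a$ is entailed by every $\varphi_{a'}$ iff it is valid, that is, iff $\forall\mathbf z\,\psi(a,\mathbf z)$. The example set given by Theorem 5 thus has a unique most general separator iff the quantified formula is true.

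For counting, given a CNF $\vartheta$, let $\psi$ be the DNF for $\neg\vartheta$. Let $E$ be the example set for $\Phi_\psi$, and obtain $E'$ by adding the positive example $\mathcal M_{\alpha^*}$. Any separator of $E$ that is entailed by a separator of $E'$ also separates $E'$. Therefore
$$\mathsf{mgs}(E')=\{q\in\mathsf{mgs}(E)\mid\mathcal M_{\alpha^*}\models q\}.$$
By Theorem 5(ii), $\mathsf{mgs}(E)\setminus\mathsf{mgs}(E')$ consists of the most general $q_a$ with flag $1$. Theorem 5(iii) and Lemma 8 now give
$$|\mathsf{mgs}(E)|-|\mathsf{mgs}(E')|=|\{\mu\mid\forall\mathbf x\exists\mathbf z\,\vartheta(\mu,\mathbf x,\mathbf z)\}|.$$
This is a strong subtractive reduction. ∎

Two consequences hold unless the polynomial hierarchy collapses. First, $|\mathsf{mgs}(E)|$ is not a $\#\mathrm P$ function, since unique existence would then be in $\mathrm{US}\subseteq\Delta_2^p$. Second, subtractive reductions cannot be replaced by parsimonious ones in Theorem 10, since $\mathsf{mgs}(E)\ne\emptyset$ is an NP condition by Lemma 4.

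## 7 An Algorithm for Two Examples

We now show that the lower bound for unique existence needs three examples. We use the result of Fortin et al. [2023] that separator existence for $\mathcal Q[\bigcirc\Diamond]$ is in P when the number of examples is bounded.

**Theorem 11.** *For example sets with $|E^+|+|E^-|\le2$, over any signature, one can decide in polynomial time whether there is a unique most general separator in $\mathcal Q[\bigcirc\Diamond]$, and compute it if there is.*

*Proof.* If $E^-=\emptyset$, return $\top$. So let $E=(\{\mathcal D\},\{\mathcal N\})$. If $\mathcal D\subseteq\mathcal N$, there is no separator. Otherwise, fix $A(t)\in\mathcal D\setminus\mathcal N$. Then $\bigcirc^tA$ is a separator.

A unique most general separator is therefore equivalent to a chain that has a match $(s_i)$ in $\{A(t)\}$. This chain has a nonempty block, and each such block is $\{A(t-s_i)\}$. Whenever the first of them is matched to a fact, the later ones can be matched to the same fact. So the chain is equivalent to $\bigcirc^tA$ or to $\Diamond^{t'}A$ with $1\le t'\le t$.

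For each of these $t+1$ candidates $q$, let $\mathcal D_q$ consist of all facts $f$ over the atoms of $\mathcal D$, with timestamp at most $\max\mathcal D+t+1$, such that $\{f\}\not\models q$. Then $\mathcal D_q\not\models q$. Suppose a chain holds in $\mathcal D$ and has a match in an instance falsifying $q$. Replacing each shift $s$ by $\min(s,t+1)$ gives a match in $\mathcal D_q$. Hence a chain true in $\mathcal D$ entails $q$ iff it fails in $\mathcal D_q$.

By Lemma 4, $\mathsf{mgs}(E)=\{q\}$ iff $q$ separates $E$ and $(\{\mathcal D,\mathcal D_q\},\{\mathcal N\})$ has no separator. Both conditions can be tested in polynomial time. ∎

## 8 Conclusions

We have obtained tight bounds for containment of arbitrary $\bigcirc\Diamond$-queries and for verifying, counting and deciding the uniqueness of their most general separators. Bounding the signature does not lower any of them, and a handful of examples suffices for hardness. Our construction needs a second positive example to keep blocks apart. We leave open the complexity of verification and counting when there is only one positive example.

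## Appendix: Proofs for Section 5

We first record the Sidon property of $\lambda_0=0,\lambda_1,\dots,\lambda_g$:
$$\lambda_u-\lambda_{u'}=\lambda_v-\lambda_{v'}\neq0\quad\text{implies}\quad u=v\text{ and }u'=v'.\tag{3}$$
Indeed, reducing $\lambda_u+\lambda_{v'}=\lambda_v+\lambda_{u'}$ modulo $2g+1$ gives $u+v'=v+u'$. It follows that $u^2+v'^2=v^2+u'^2$. So the pairs $u,v'$ and $v,u'$ agree up to order, and $u\ne u'$ yields (3).

Write $\lambda(j)=\lambda_u$ if $j$ is the $u$-th outer gate, and $\lambda(j)=0$ if $j\in O$. In both cases, $j$ is within $W$ of $e-5W\lambda(j)$, with equality for outer gates.

### Proof of Lemma 6

(a) The guard of a term gate $j$ has offsets in $I$, so $G_j-j$ has offsets in $[3w,W]$. The guard of an outer gate $j$ has offsets in $O$, so $G_j-j$ has offsets in $[4W,d]$. This proves the claim about $C$. It also places all echoes in $[e-d,e+d]$.

Guard facts on the tracks $H$ and $V_i$ have offsets in $I$, and distinct members of $J\cup\{e\}$ differ by at least $4w$. So their echoes lie outside $I$.

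Guard facts on the tracks $X_\ell$ and $Y_i$ have offsets in $O$ and belong to outer gates. An outer gate differs from every other member of $J\cup\{e\}$ by at least $4W$. So their echoes lie outside $O$.

(b) By (a), the offsets in $T$ lie in $[0,e+d]$, and $e+d<2e$. The holes (H1) therefore have negative offsets. The holes (H2) have offsets at most $e-3d$, whereas the facts of $T$ on their tracks have offsets at least $e-d$. The holes (H3) avoid the $Z$-facts of $T$ by definition. The holes (H4) are not listed in (T1) or (T2), and they are not echoes because their offsets lie in $I$.

(c) The only $R$-fact has offset $0$, and the other facts in question have positive offsets. To each of the latter we assign a pair:

- $(0,\lambda(j))$ to $Z[j]$;
- $(0,0)$ to $Y_i[e_i]$;
- $(\lambda(j),\lambda(j'))$ to an echo in $G_j-j+j'$ on a track $Y_i$.

In the last case, $j$ is an alarm gate, so $\lambda(j)\ne0$ and $\lambda(j)\neq\lambda(j')$.

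A fact with pair $(x,x')$ has offset within $2W$ of $e+5W(x-x')$. So facts with equal offsets have equal differences $x-x'$. If one of two such facts is an echo, then (3) shows that the other is an echo of the same gate. Its guard has just one $Y$-fact, so the two facts lie on the same track. The facts that are not echoes have distinct offsets, since $j\le e<e_1<\dots<e_n$ for $j\in J\cup\{e\}$. ∎

### Facts that obstruct a shift

For $t\in\mathbb Z$, put
$$K_t=\{f\in\mathcal D_1^+\mid f+t+b\notin\mathcal D^-\}.$$
For $-b\le t<e_n$, this is the set of $f\in\mathcal D_1^+$ such that $f+t$ is a hole.

**Lemma 12.** *For all $u\in[1,L]$ and $i\in[1,n]$,*
$$K_{-2eu}=\{\gamma_u\},\qquad K_0=K_{e-1}=\{Z[0]\},$$
$$K_{e_i-3}=K_{e_i-1}=\{Y_i[0]\},\qquad K_{e_i-2}=\{V_i[0]\},\qquad K_{e_n}=\{S[0]\}.$$

*Proof.* The offsets in $\mathcal D_1^+-2eu$ lie in $[-2eu,-2e(u-1)-1]$. The holes in this range are $\gamma_u-2eu$ and $R$-facts with offsets not divisible by $2e$. As $R[0]$ is the only $R$-fact of $\mathcal D_1^+$, we obtain $K_{-2eu}=\{\gamma_u\}$.

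The facts of $\mathcal D_1^+\setminus T$ have offsets in $[0,d]$, where all holes are on track $Z$. The only $Z$-fact among them is the hole $Z[0]$. Together with Lemma 6(b), this determines $K_0$.

Now let $e-1\le t<e_n$. The holes with offsets at least $e-1$ are $Z[e-1]$, $H[e]$, and the $Y$- and $V$-facts in (H4). They have offsets in $I$, and none is on an $X$-track. So every $f\in K_t$ is off the $X$-tracks and has offset at most $2w$. By Lemma 6(a), $f$ is one of $R[0],Z[0],Y_i[0],V_i[0],S[0]$. The stated values follow.

Finally, all holes have offsets below $e_n$. The only fact of $\mathcal D_1^+$ that the shift $e_n+b$ moves beyond the end of $\mathcal D^-$ is $S[0]$. ∎

### Proof of Lemma 7

Let $c=(c_0,\dots,c_p)$ separate $E$. Fix matches $(\delta_i)$ in $\mathcal D_1^+$ and $(\delta_i')$ in $\mathcal D_2^+$. Put $\hat c_i=c_i+\delta_i\subseteq\mathcal D_1^+$.

**Step 1: the blocks meet the sets $K_t$ in order.** We have $c_0\subseteq\mathcal D_1^+\cap\mathcal D_2^+$. By Lemma 12, $\mathcal D_1^+\setminus\mathcal D^-=K_{-b}=\{R[0]\}$. Since $R[0]\notin\mathcal D_2^+$, we get $c_0\subseteq\mathcal D^-$.

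Let $\sigma_0=0$. Let $\sigma_i$ be the least $s\ge\sigma_{i-1}$ with $c_i+s\subseteq\mathcal D^-$, or $\infty$ if there is none. As $c$ fails in $\mathcal D^-$, we have $\sigma_p=\infty$. For $s\in\mathbb N$, let $\iota(s)$ be the least $i$ with $\sigma_i>s$. Then $\iota$ is non-decreasing, $\iota(s)\ge1$, and $c_{\iota(s)}+s\not\subseteq\mathcal D^-$. With $\rho(s)=s-b-\delta_{\iota(s)}$, this says that
$$\hat c_{\iota(s)}\cap K_{\rho(s)}\ne\emptyset .$$

The function $\rho$ tends to infinity and satisfies $\rho(0)\le-b$. Also $\rho(s+1)\le\rho(s)+1$, with equality only if $\delta_{\iota(s+1)}=\delta_{\iota(s)}$. So, for $t\ge-b$, the least $s$ with $\rho(s)\ge t$ has $\rho(s)=t$. Put $\kappa(t)=\iota(s)$ for this $s$. Then $\kappa$ is non-decreasing and
$$\hat c_{\kappa(t)}\cap K_t\neq\emptyset\qquad(t\ge-b).\tag{4}$$

Take the least $s$ with $\rho(s)\geq e_n$. Then $s>0$ and $\rho(s-1)=e_n-1$. For $i^*=\iota(s-1)$, we obtain
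$$\kappa(e_n-1)\le i^*\le\kappa(e_n),\qquad\delta_{i^*}=\delta_{\kappa(e_n)}.$$
By Lemma 12, $\hat c_{i^*}$ contains $Y_n[0]=A(m)$. All timestamps in $c_{i^*}$ are at least $i^*$, so
$$i^*\le m-\delta_{i^*}.\tag{5}$$

**Step 2: the division into blocks is forced.** By (5), $\delta_i\le m$ for all $i\le\kappa(e_n)$. We have $S[0]\in\hat c_{\kappa(e_n)}$, and the last fact of $\mathcal D_2^+$ is $S[e_n+1]$. Hence $\delta_i'\le e_n+1+m$ for these $i$. Putting $\theta_i=\delta'_i-\delta_i-1$, we get
$$\hat c_i+\theta_i\subseteq T\cup\{S[e_n]\},\qquad -m-1\le\theta_i\le e_n+m\qquad(i\le\kappa(e_n)).\tag{6}$$
These shifts keep all offsets within $[-4e,4e]\subseteq[-b,b]$, so no fact changes track. By Lemma 6(c), none of these $\hat c_i$ contains two of $R[0],Z[0],Y_1[0],\dots,Y_n[0]$. Together with (4), (5) and Lemma 12, this gives
$$\begin{aligned}
1\le\kappa(-b)\le\kappa(-2e)&<\kappa(0)\le\kappa(e-1)\\
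&<\kappa(e_0)\le\kappa(e_1-1)<\cdots\\
&<\kappa(e_{n-1})\le\kappa(e_n-1)\le i^*\le m-\delta_{i^*}.
\end{aligned}$$
There are $n+1=m-1$ strict inequalities. So each of them is an increase by exactly $1$, all the weak inequalities are equalities, and $\delta_{i^*}=0$. Consequently, $\hat c_i=c_i$ for $i\le\kappa(e_n)$.

By (4), Lemma 12 and the monotonicity of $\kappa$,
$$T\subseteq c_1,\qquad B_i\subseteq c_{i+2}\quad(i\le n),\qquad B_{n+1}\subseteq c_{\kappa(e_n)},\qquad\kappa(e_n)\geq m.\tag{7}$$
Moreover, $Z[0]\in c_2$, and
$$c_2+t\text{ contains a hole, for every }t\in[0,e-1].\tag{8}$$

**Step 3: the block $c_2$ contains some $C_a$.** By (6), $Z[\theta_2]\in T$, so $\theta_2\in J\cup\{e\}$. The set $T\cup\{S[e_n]\}$ contains no hole, so (8) forces $\theta_2=e$. Thus
$$c_2\subseteq\mathcal D_1^+,\qquad c_2+e\subseteq T\cup\{S[e_n]\}.\tag{9}$$
In particular, all offsets in $c_2$ lie in $[0,d]$, and $Z[0]$ is its only $Z$-fact.

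Apply (8) to a probe $t=2du$. The holes with offsets in $[t,t+d]$ are $f_u+t$ and $Z$-facts other than $Z[t]$. Hence $f_u\in c_2$ for all $u$.

Next, let $t$ be a choice gate or a choice position. Take $f\in c_2$ such that $f+t$ is a hole. Since $t\ge e-d$ and $Z[t]$ is not a hole, $f+t$ is listed in (H4) and has offset in $I$. There are three cases.

- *$f$ has offset $0$.* Then $t\in I$, so $t=\xi_i$ for some $i$. Inspecting (H4) gives $f=X_{(i,v)}[0]$ for some $v$.

- *$f$ has positive offset and is off the $X$-tracks.* The facts of $T$ with these two properties have offsets at least $e-d>d$. So $f\in C$. If $t$ is a choice position, then $f+t$ lies beyond $I$, as $f$ has offset above $2w$. If $t$ is a choice gate, then $f$ comes from the guard of another gate, so $f+t$ is an echo and again lies outside $I$. This case is therefore impossible.

- *$f$ has positive offset and is on a track $X_\ell$.* By (9), $f+e$ is an echo. It belongs to $G_j-j+j'$, where $j$ is the choice gate of $\ell$ and $j'\neq j$. The offset of $f+t$ is then within $W+2w$ of
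$$e+5W\big(\lambda(j)-\lambda(j')-\lambda(t)\big).$$
As this offset lies in $I$, we get $\lambda(j)-\lambda(j')=\lambda(t)-\lambda_0$. The left-hand side is nonzero, so (3) gives $t=j$. The only hole of (H4) on track $X_\ell$ is the fact in $G_j$. Hence $\{f\}=G_t-t$.

For a choice gate $t$, only the third case can occur, so $G_t-t\subseteq c_2$. Together with $Z[0],f_1,\dots,f_h\in c_2$, this shows $C\subseteq c_2$. For $t=\xi_i$, only the first case can occur, so $X_{(i,a_i)}[0]\in c_2$ for some $a_i\in\{0,1\}$. Thus $C_a\subseteq c_2$ for $a=(a_1,\dots,a_k)$.

Finally, take any match of $c$ in any data instance. By (7) and $C_a\subseteq c_2$, the shifts of $c_1,\dots,c_m,c_{\kappa(e_n)}$ form a match of $q_a$. Hence $c\models q_a$. ∎
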